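# SHARP ERROR BOUNDS FOR CLASSIFYING PROBABILITY MEASURES ON FINITE DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Each stage of the classification rule of Zeitouni and Kulkarni decides between two sets of probability measures which are at least $\delta$ apart in the Prohorov metric. We study the least error probability that can be guaranteed, for every such pair of sets, from $n$ i.i.d. observations. Let $M$ be the $\delta$-packing number of the sample space. On the cube $[0,1]^D$ we show that this probability is
$$2^{M+o(M)}(1-\delta^2)^{n/2}$$
when $\delta\to0$, $n\delta^2/M\to\infty$ and $\log n=o(M)$. The same formula holds on every compact metric space of finite upper box dimension, for $\delta$ in a set of logarithmic density one. The lower bound applies to all tests and needs no assumption on the dimension. On the cube we also find the optimal order of the block lengths in the classification rule and, for closed hypotheses, the optimal worst case order of the time of the last mistake.

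**Keywords:** Composite Hypotheses, Minimax Lower Bounds, Prohorov Metric, Packing Numbers.

**Mathematics Subject Classifications:** Primary: 62G10; Secondary: 62C20, 60F10.

## 1 Introduction

This paper concerns the reliability with which an unknown distribution can be assigned to one of two classes, when all that is assumed about the classes is that they are a distance $\delta$ apart. Some instances are the following:

1. Decide whether a distribution on $[0,1]^D$ belongs to a given closed model or is at least $\delta$ away from it.
2. Decide whether a distribution on $M$ letters has a given property or is $\delta$-far from it in total variation.
3. Carry out one stage of an infinite sequence of tests which is to make only finitely many mistakes.

Write $\mathcal E(n,\delta)$ for the minimax error probability, with $n$ observations, of the hardest pair of classes at Prohorov distance at least $\delta$. Our aim is to compute it.

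The question comes from Zeitouni and Kulkarni (1993), who extended the test of Cover (1973) to general sets of measures on a compact metric space $\Sigma$. Their rule parses the data into blocks and solves a problem of the above type on each block. Their Theorem 1, applied with radius $\delta/2$, gives
$$\mathcal E(n,\delta)\le 2\,(8e/\delta)^{N^\Sigma(\delta/8)}\,e^{-n\delta^2/64},\tag{1.1}$$
where $N^\Sigma$ is the covering number of $\Sigma$. They show that the covering estimate behind (1.1) is nearly tight. That limits their method of proof, but leaves open what other tests can achieve. Dembo and Peres (1994), Boeken et al. (2026) and Larsson, Ruf and Ramdas (2026) give criteria for testability, which do not supply the value of $\mathcal E(n,\delta)$.

A better bound follows from classical tools. As in Dudley (1969), partition $\Sigma$ into $K$ cells of diameter less than $\delta$. The two classes then induce distributions on the cells which are at least $\delta$ apart in total variation. By the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner (1996), Proposition A.6.6; see also Weissman et al. (2003)), the cell frequencies deviate by $\delta/2$ or more with probability at most $2^Ke^{-n\delta^2/2}$. Hence
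$$\mathcal E(n,\delta)\le 2^K e^{-n\delta^2/2}.\tag{1.2}$$

In the other direction, two coins give the exponential rate $(1-\delta^2)^{n/2}$ of Chernoff (1952), with no dependence on $\Sigma$. Lower bounds which grow with the alphabet size are known for particular hypotheses. See Paninski (2008) and Diakonikolas et al. (2018) for testing uniformity, and Valiant and Valiant (2011) and Jiao, Han and Weissman (2018) for the distance to a given distribution. To our knowledge, the factor that must multiply the Chernoff rate for general hypotheses has not been determined, even on a finite alphabet.

Let $M=M(\delta)$ be the largest number of points of $\Sigma$ with mutual distances at least $\delta$. Our main result (Corollary 1) is that on $[0,1]^D$, for every $\epsilon>0$, all small $\delta$ and all $n\ge t_0(\epsilon)M/\delta^2$,
$$n^{-6}\,2^Me^{-\epsilon M}\ \le\ \frac{\mathcal E(n,\delta)}{(1-\delta^2)^{n/2}}\ \le\ 3\sqrt n\;2^Me^{\epsilon M}.\tag{1.3}$$
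Thus each point of a maximum packing costs a factor of two, whatever test is used.

The upper bound in (1.3) does not follow from (1.2). On the Euclidean cube,
$$M(\delta)\sim c_D\,\delta^{-D},\qquad c_D=2^D\Delta_D/\omega_D,\tag{1.4}$$
where $\Delta_D$ is the sphere packing density and $\omega_D$ is the volume of the unit ball (Rogers (1964)). The isodiametric inequality forces $K\ge(1-o(1))M/\Delta_D$ in (1.2). The factor $1/\Delta_D$ exceeds one for $D\ge2$ and grows exponentially with $D$.

Section 2 constructs a test which attains the upper bound. Section 3 proves the lower bound in (1.3), and a second lower bound for $n$ small compared with $M/\delta^2$. Section 4 applies these results to almost sure classification. We do not determine the sharp constant in the sample size for a *fixed* error probability, and we do not claim that the upper bound is sharp on spaces of infinite box dimension.

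The precise setting is as follows. Let $(\Sigma,\rho)$ be a compact metric space with at least two points, and let $\mathcal M_1(\Sigma)$ be its set of Borel probability measures. With $F^\epsilon=\{x:\rho(x,F)<\epsilon\}$, the Prohorov metric is
$$d(\mu,\nu)=\inf\{\epsilon>0:\ \mu(F)\le\nu(F^\epsilon)+\epsilon\ \text{ for all closed }F\}.$$
A test is a measurable function $\phi:\Sigma^n\to[0,1]$, the probability of deciding for the first class. We set
$$\mathcal E(n,\delta)=\sup_{d(B,C)\ge\delta}\ \inf_\phi\ \max\Big\{\sup_{\mu\in B}E_\mu(1-\phi),\ \sup_{\nu\in C}E_\nu\phi\Big\},$$
where $B,C$ range over nonempty subsets of $\mathcal M_1(\Sigma)$. This quantity is nonincreasing in $n$.

We write $\|\mu-\nu\|=\sup_F|\mu(F)-\nu(F)|$. If $\mu,\nu$ are carried by the same $\delta$-separated set, then taking $F=\{x:\mu(x)>\nu(x)\}$ shows that
$$\|\mu-\nu\|\ge\delta\quad\Longrightarrow\quad d(\mu,\nu)\ge\delta.\tag{1.5}$$
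We also use the standard inequality
$$\|P-Q\|^2\le1-\Big(\int\sqrt{dP\,dQ}\Big)^2.\tag{1.6}$$

## 2 An Upper Bound on the Probability of Error

Fix $0<\delta\le1/2$ and $0<\kappa<\delta/3$. We quantize $\Sigma$ at the fine scale $\kappa$, and then show that the many cells so created cost very little.

Let $V$ be a maximal $\kappa$-separated set, so that $|V|\le M(\kappa)$. Let $q:\Sigma\to V$ be a Borel map with $\rho(x,q(x))<\kappa$, and let $\bar\mu$ be the image of $\mu$ under $q$. Join two points of $V$ by an edge if their distance is less than $\delta-3\kappa$. Choosing one point from each connected component shows that

$$\text{every induced subgraph has at most }M(\delta-3\kappa)\text{ components.}\tag{2.1}$$

**Definition** A *cut* is a function $h:V\to\{-1,0,1\}$ such that no edge joins $\{h=1\}$ to $\{h=-1\}$.

Let $N_v$ be the number of observations $x_i$ with $q(x_i)=v$. Given $\mu$, put $m_v=n\bar\mu(v)$ and
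$$\begin{aligned}
Y_v(1)&=(1+\delta)^{-N_v}\,e^{m_v\delta/(1+\delta)},\\
Y_v(-1)&=(1-\delta)^{-N_v}\,e^{-m_v\delta/(1-\delta)},\\
Y_v(0)&=(1-\delta^2)^{-N_v/2}\,e^{-m_v\delta/(1-\delta)}.
\end{aligned}$$
The evidence against $\mu$ is measured by
$$Z_\mu=\max_{h\text{ a cut}}\ \prod_{v\in V}Y_v(h(v)).$$
The first lemma says that every sample gives strong evidence against at least one of two distant measures.

**Lemma 1** If $d(\mu,\nu)\ge\delta$, then $Z_\mu Z_\nu\ge(1-\delta^2)^{-n}$ for every sample of size $n$.

**Proof** Let $\delta-\kappa<\epsilon<\delta$. There is a closed set $F$ such that, with $F'=\Sigma\setminus F^\epsilon$, we have $\mu(F)+\nu(F')>1+\epsilon$. The distance between $q(F)$ and $q(F')$ is at least $\epsilon-2\kappa>\delta-3\kappa$. Hence the function equal to $1$ on $q(F)$, to $-1$ on $q(F')$ and to $0$ elsewhere is a cut. There are finitely many cuts, so letting $\epsilon\uparrow\delta$ we find a cut $h$ with
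$$s:=\bar\mu(h=1)+\bar\nu(h=-1)\ge1+\delta.$$
Use $h$ in $Z_\mu$ and $-h$ in $Z_\nu$. At each vertex the two factors involving $N_v$ multiply to $(1-\delta^2)^{-N_v}$. Therefore
$$Z_\mu Z_\nu\ge(1-\delta^2)^{-n}\exp\Big\{n\delta\Big(\frac{s}{1+\delta}-\frac{2-s}{1-\delta}\Big)\Big\},$$
and the expression in braces is nonnegative. □

The second lemma bounds the evidence against the true measure.

**Lemma 2** For every $\mu$ and every $n\ge1$,
$$E_\mu Z_\mu\le3\sqrt n\;2^{M(\delta-3\kappa)}\exp\big\{2M(\kappa)\sqrt{\delta\log(1/\delta)}\big\}.$$

**Proof** Let $\tilde E$ denote expectation when the $N_v$ are independent Poisson variables with means $m_v$. Conditioned on $\sum N_v=n$, they have their original multinomial law. This event has probability at least $1/(e\sqrt n)$, so $E_\mu Z_\mu\le3\sqrt n\,\tilde EZ_\mu$.

The variable $Y_v(\pm1)$ is the likelihood ratio of the Poisson law with mean $m_v/(1\pm\delta)$ to the one with mean $m_v$. Thus
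$$\tilde EY_v(\pm1)=1,\qquad \tilde EY_v(0)=\exp\Big\{m_v\Big(\frac1{\sqrt{1-\delta^2}}-\frac1{1-\delta}\Big)\Big\}\le e^{-\delta m_v}.\tag{2.2}$$
By (1.6), Poisson laws with means $a$ and $b$ are within $|\sqrt a-\sqrt b|$ in total variation. Since $Y_v(0)\le Y_v(-1)$, it follows that
$$\tilde E\max_sY_v(s)\le1+\sqrt{m_v}\,\big((1-\delta)^{-1/2}-(1+\delta)^{-1/2}\big)\le1+2\delta\sqrt{m_v}.\tag{2.3}$$

Let $H=\{v:m_v>\delta^{-1}\log(1/\delta)\}$. With $g$ ranging over the restrictions of cuts to $H$,
$$Z_\mu\le\Big(\prod_{v\notin H}\max_sY_v(s)\Big)\Big(\sum_g\prod_{v\in H}Y_v(g(v))\Big).\tag{2.4}$$
The two factors are independent under $\tilde E$. By (2.3), the first has expectation at most $\big(1+2\sqrt{\delta\log(1/\delta)}\big)^{|V\setminus H|}$.

A function $g$ with zero set $S$ is constant on each component of $H\setminus S$. By (2.1) there are at most $2^{M(\delta-3\kappa)}$ such functions for each $S$. By (2.2), the second factor in (2.4) therefore has expectation at most
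$$2^{M(\delta-3\kappa)}\sum_{S\subset H}\prod_{v\in S}e^{-\delta m_v}\le2^{M(\delta-3\kappa)}(1+\delta)^{|H|}.$$
The lemma follows from $\delta\le2\sqrt{\delta\log(1/\delta)}$ and $|V|\le M(\kappa)$. □

**Decision Rule** Given $B,C$ with $d(B,C)\ge\delta$, decide $B$ if $Z_\mu<(1-\delta^2)^{-n/2}$ for some $\mu\in B$. Otherwise decide $C$.

The rule depends only on the counts $N_v$, so it is measurable for arbitrary $B$ and $C$.

**Theorem 1** For every compact $\Sigma$, $0<\delta\le1/2$, $0<\kappa<\delta/3$ and $n\ge1$, the error probability of this rule under any member of $B\cup C$, and hence also $\mathcal E(n,\delta)$, is at most
$$3\sqrt n\;2^{M(\delta-3\kappa)}\exp\big\{2M(\kappa)\sqrt{\delta\log(1/\delta)}\big\}\,(1-\delta^2)^{n/2}.$$

**Proof** Let $\lambda$ be the true measure. An error implies $Z_\lambda\ge(1-\delta^2)^{-n/2}$. This holds by the definition of the rule if $\lambda\in B$, and by Lemma 1 if $\lambda\in C$. Now apply Markov's inequality and Lemma 2. □

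Suppose that $\Sigma$ consists of $M$ points at mutual distance one, so that $d$ is total variation. Then the $2^M$ cuts without zeros suffice in Lemma 1. For each of them the product of the $Y_v$ has multinomial expectation $x^ne^{-n(x-1)}\le1$, where $x=\sum_v\mu(v)/(1+\delta h(v))$. In this case we get the simpler bound
$$\mathcal E(n,\delta)\le2^M(1-\delta^2)^{n/2}.\tag{2.5}$$

## 3 Lower Bounds for Arbitrary Decision Rules

The factor $2^M$ came from a union bound, and one might expect a better test to avoid it. To rule this out we need two classes in which a typical member has about $2^M$ nearest neighbors in the opposite class, each responsible for a different set of errors.

The model is the body-centered cubic lattice. A vector of even integers differs in every coordinate from a vector of odd integers, and it has $2^M$ nearest odd vectors. We place this configuration on a logarithmic scale, which produces exactly the Chernoff rate. A pigeonhole argument then deals with the constraint that the total mass be one.

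**Theorem 2** For every $\epsilon>0$ there is a $t_0=t_0(\epsilon)$ with the following property. If $\Sigma$ is any compact metric space, $0<\delta\le1/2$, $M=M(\delta)\ge2$ and $n\ge t_0M/\delta^2$, then
$$\mathcal E(n,\delta)\ge n^{-6}\,2^Me^{-\epsilon M}\,(1-\delta^2)^{n/2}.$$

**Proof** Choose an integer $L\ge2/\epsilon$, and then $\eta\in(0,1/2)$ such that
$$-\eta\log\eta-(1-\eta)\log(1-\eta)+\eta\log(2L)\le\epsilon/2.\tag{3.1}$$
We take $t_0\ge36\cdot16^L/\eta$, and assume until the end of the proof that $n$ is even. Let $k=\lfloor M/2\rfloor$, and label $2k$ points of a $\delta$-separated set by $1,\dots,2k$. Put
$$\ell=\log\frac{1+\delta}{1-\delta},\qquad\xi=\frac\delta n,\qquad r=e^{\ell+\xi}.$$
Then $2\delta\le\ell\le\log r\le3\delta$ and $r\le4$.

a) *The two classes.* Let $J=\{\frac12,\frac32,\dots,2L-\frac12\}$. For $y\in J$, let $y^{\rm e}$ and $y^{\rm o}$ be the even and the odd one of the integers $y\pm\frac12$. We use the same notation coordinatewise. For $y\in J^k$ put
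$$X(y)=\sum_{i=1}^kr^{y_i^{\rm e}},\qquad X'(y)=\sum_{i=1}^kr^{y_i^{\rm o}}.$$
Both $\log X$ and $\log X'$ lie in $[\log k,\log k+6L\delta]$, which is a union of $6Ln$ intervals of length $\xi$. Hence there are numbers $x_0,x_0'$ and a set $\Gamma_0\subset J^k$ with $|\Gamma_0|\ge(2L)^k(6Ln)^{-2}$ on which
$$x_0\le X\le x_0e^\xi,\qquad x_0'\le X'\le x_0'e^\xi.$$

Let $\Gamma=\Gamma_0\times\Gamma_0\subset J^{2k}$. For $c=(y,z)\in\Gamma$ define
$$a(c)=(y^{\rm e},z^{\rm o}),\qquad b(c)=(y^{\rm o},z^{\rm e}),$$
$$\mu_c(i)=\frac{r^{a_i(c)}}{X(y)+X'(z)},\qquad\nu_c(i)=\frac{r^{b_i(c)}}{X'(y)+X(z)}.$$
These are probability measures. All the denominators lie in $[W,We^\xi]$, where $W=x_0+x_0'$. Let $B=\{\mu_c:c\in\Gamma\}$ and $C=\{\nu_c:c\in\Gamma\}$. Each coordinate of $a(c)$ or $b(c)$ takes at most $L+1$ values, so
$$|B|,|C|\le(L+1)^{2k},\qquad|\Gamma|\ge(2L)^{2k}(6Ln)^{-4}.\tag{3.2}$$

For any $c,c'\in\Gamma$ and any $i$, the integer $a_i(c)-b_i(c')$ is odd. Therefore $|\log(\mu_c(i)/\nu_{c'}(i))|\ge\log r-\xi=\ell$, which is equivalent to
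$$|\mu_c(i)-\nu_{c'}(i)|\ge\delta\,\big(\mu_c(i)+\nu_{c'}(i)\big).$$
Summing over $i$ and using (1.5), we obtain $d(B,C)\ge\delta$.

b) *The overlap of $\mu_c^n$ and $\nu_c^n$.* Fix $c$ and let $F=\{i:a_i(c)>b_i(c)\}$. The ratio $\mu_c/\nu_c$ equals a constant $e^u$ on $F$ and a constant $e^{-v}$ on its complement $F'$, with $u,v\in[\ell,\ell+2\xi]$. Since both measures have mass one, $F$ and $F'$ are nonempty and
$$\frac{\mu_c(F)}{\mu_c(F')}=\frac{e^v-1}{1-e^{-u}},\qquad\frac{\nu_c(F')}{\nu_c(F)}=\frac{e^u-1}{1-e^{-v}}.$$
Both ratios equal $e^\ell$ when $u=v=\ell$. On $[\ell,\infty)$, the functions $\log(e^s-1)$ and $\log(1-e^{-s})$ have derivatives between $0$ and $1+1/\ell$. Since $2\xi(1+1/\ell)\le2/n$, we get
$$\Big|\log\frac{\mu_c(F)}{\mu_c(F')}-\ell\Big|\le\frac2n,\qquad\Big|\log\frac{\nu_c(F')}{\nu_c(F)}-\ell\Big|\le\frac2n.\tag{3.3}$$

Consider the event that exactly $n/2$ observations fall in $F$. For a coin with log odds $s$, the probability of $n/2$ heads is $\binom n{n/2}2^{-n}\cosh^{-n}(s/2)$. The function $\log\cosh$ is 1-Lipschitz and $\cosh^{-2}(\ell/2)=1-\delta^2$. By (3.3), under both $\mu_c$ and $\nu_c$ the event has probability at least
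$$\gamma=\frac{(1-\delta^2)^{n/2}}{e\,(n+1)}.$$
The likelihood ratio is constant on this event, so the two conditional laws of the sample coincide. Calling this law $R_c$, we have
$$\mu_c^n\ge\gamma R_c,\qquad\nu_c^n\ge\gamma R_c.\tag{3.4}$$

c) *A sample from $R_c$ nearly determines $c$.* Under $R_c$ the number $N_i$ of observations equal to $i$ is binomial, with mean
$$m_i=\frac n2\,\frac{\mu_c(i)}{\mu_c(F)}\quad(i\in F),\qquad m_i=\frac n2\,\frac{\nu_c(i)}{\nu_c(F')}\quad(i\in F').$$
In both cases the mass in the numerator is $r^{c_i+1/2}$ divided by a number in $[W,We^\xi]$. By (3.3), the logarithm of the mass in the denominator is within $2/n$ of $\log\frac{1+\delta}2$. Hence, for a number $w$ which depends on neither $c$ nor $i$,
$$|\log m_i-c_i\log r-w|\le3/n\le\delta/2.$$
Also $m_i\ge n/(2\cdot16^LM)$, because every mass is at least $r^{-2L}/M$.

Let $\hat c_i$ be a point of $J$ nearest to $(\log N_i-w)/\log r$, with a fixed convention for ties and for $N_i=0$. If $|N_i-m_i|\le\delta m_i/3$, then $|\log N_i-\log m_i|\le2\delta/5$. Since $\delta/2+2\delta/5<\frac12\log r$, we then have $\hat c_i=c_i$. Chebyshev's inequality gives
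$$R_c(\hat c_i\ne c_i)\le\frac9{\delta^2m_i}\le\frac{18\cdot16^L}{t_0}\le\frac\eta2.$$
Let $S_c$ be the set of samples for which $\hat c$ and $c$ differ in at most $2k\eta$ coordinates. By Markov's inequality, $R_c(S_c)\ge1/2$. By (3.1), the number of sets $S_c$ containing any one sample is at most
$$\sum_{j\le2k\eta}\binom{2k}j(2L)^j\le e^{\epsilon k}.\tag{3.5}$$

d) *Adding the errors.* Let $\phi$ be any test, and let $\beta$ be its largest error probability on $B\cup C$. By (3.5) and then (3.4),
$$\begin{aligned}
(|B|+|C|)\,\beta&\ge\sum_{\mu\in B}E_\mu(1-\phi)+\sum_{\nu\in C}E_\nu\phi\\
&\ge e^{-\epsilon k}\sum_{c\in\Gamma}\Big(\int_{S_c}(1-\phi)\,d\mu_c^n+\int_{S_c}\phi\,d\nu_c^n\Big)\\
&\ge e^{-\epsilon k}\,|\Gamma|\,\gamma/2.
\end{aligned}$$
Now use (3.2), together with $(1+1/L)^{2k}\le e^{\epsilon k}$ and $M-1\le2k\le M$. This gives
$$\mathcal E(n,\delta)\ge c(\epsilon)\,n^{-5}\,2^Me^{-\epsilon M}(1-\delta^2)^{n/2}$$
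with $c(\epsilon)>0$. For odd $n$ the same bound holds with a smaller $c(\epsilon)$, because $\mathcal E(n,\delta)\ge\mathcal E(n+1,\delta)$. Increasing $t_0$ so that $n\ge1/c(\epsilon)$ completes the proof. □

To combine the two theorems, call a set $\mathcal D\subset(0,1/2]$ of scales *regular* if, with $\kappa=\delta/\log(1/\delta)$,
$$\frac{M(\delta-3\kappa)}{M(\delta)}\to1\quad\text{and}\quad\frac{M(\kappa)\sqrt{\delta\log(1/\delta)}}{M(\delta)}\to0\qquad\text{as }\delta\to0\text{ in }\mathcal D.\tag{3.6}$$
On the cube, the whole interval $(0,1/2]$ is regular by (1.4). The Appendix shows that every compact space of finite upper box dimension has a regular set of logarithmic density one. Theorems 1 and 2 now give the main result.

**Corollary 1** Let $\mathcal D$ be regular and let $\epsilon>0$. For all sufficiently small $\delta\in\mathcal D$, the upper bound in (1.3) holds for every $n\ge1$, and the lower bound holds for every $n\ge t_0(\epsilon)M/\delta^2$. In particular,
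$$\mathcal E(n,\delta)=2^{M+o(M)}(1-\delta^2)^{n/2}\tag{3.7}$$
when $\delta\to0$ in $\mathcal D$, $n\delta^2/M\to\infty$ and $\log n=o(M)$.

For total variation on $M$ letters, (2.5) shows that the condition $\delta\to0$ is not needed. There (3.7) holds uniformly in $0<\delta\le1/2$, under the other two conditions.

We turn to small samples. The next argument adapts a known device of property testing, namely that a few coordinates cannot distinguish a code of large dual distance from its cosets (cf. Ben-Sasson, Harsha and Raskhodnikova (2005)). We combine it with the paired perturbations of Paninski (2008).

**Theorem 3** Let $0<\delta\le1/10$ and $M=M(\delta)\ge2$. There are finite classes $B,C$, carried by one $\delta$-separated set, such that $\|\mu-\nu\|\ge\delta$ for all $\mu\in B$ and $\nu\in C$, and for every $n$
$$\Big\|\frac1{|B|}\sum_{\mu\in B}\mu^n-\frac1{|C|}\sum_{\nu\in C}\nu^n\Big\|\le175\,\delta\sqrt{n/M}.\tag{3.8}$$
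Consequently $\mathcal E(n,\delta)\ge\frac12\big(1-175\,\delta\sqrt{n/M}\big)$.

**Proof** Let $k=\lfloor M/2\rfloor$ and $j=\lfloor k/10\rfloor$. A Hamming ball of radius $j$ in $\mathbb F_2^k$ has $b\le2^{0.47k}$ points. Choose a subspace which is maximal among those having no nonzero vector of weight at most $j$, and let $U$ be its orthogonal complement.

By maximality, the balls of radius $j$ centered on $U^\perp$ cover $\mathbb F_2^k$, so $|U|\le b$. Since $b^2<2^k$, some vector $w$ has distance at least $j+1>k/10$ from $U$. Moreover, $U$ projects onto any set of at most $j$ coordinates. Such a set of coordinates is therefore uniformly distributed for a uniform element of $U$, and also for a uniform element of $U+w$.

Arrange $2k$ points of a $\delta$-separated set in pairs, and put $\theta=10\delta$. For $y\in\mathbb F_2^k$, let $\lambda_y$ give the masses $(1\pm(-1)^{y_i}\theta)/(2k)$ to the two points of pair $i$. Then $\|\lambda_y-\lambda_{y'}\|$ is $\theta/k$ times the Hamming distance between $y$ and $y'$. So
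$$B=\{\lambda_y:y\in U\},\qquad C=\{\lambda_y:y\in U+w\}$$
are separated as required.

Condition on the pair in which each observation falls. The law of these labels does not depend on $y$. The $n_i$ observations in pair $i$ then have a law $Q_{i,y_i}$, and by (1.6)
$$\tau_i:=\|Q_{i,0}-Q_{i,1}\|\le\sqrt{1-(1-\theta^2)^{n_i}}\le\theta\sqrt{n_i}.$$
Write $Q_{i,s}=(1-\tau_i)Q_i+\tau_iQ'_{i,s}$ for $s=0,1$, and generate the data from these mixtures. Let $I$ be the set of pairs which use the second component. The law of $I$ does not depend on $y$, and given $I$ the data depend on $y$ only through $(y_i)_{i\in I}$. Hence the left side of (3.8) is at most
$$P(|I|>j)\le\frac{10}k\sum_i\theta\,E\sqrt{n_i}\le100\,\delta\sqrt{n/k}.$$
Since $k\ge M/3$, (3.8) follows. The last assertion follows from (1.5) by averaging the errors over $B$ and $C$. □

## 4 Applications to Almost Sure Classification

Let $n(\delta,\beta)$ be the least $n$ for which $\mathcal E(n,\delta)\le\beta$.

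**Corollary 2**

a) There are absolute constants $c_1,c_2>0$ such that, for every compact $\Sigma$, $\delta\le1/10$ with $M(\delta)\ge2$, and $\beta\le1/8$,
$$c_1\,\frac{M(\delta)+\log(1/\beta)}{\delta^2}\le n(\delta,\beta)\le c_2\,\frac{M(\delta/3)+\log(1/\beta)}{\delta^2}.$$

b) Let $\mathcal D$ be regular and let $\epsilon>0$. If $\delta\in\mathcal D$ is sufficiently small and $\log(1/\beta)\ge4t_0(\epsilon)M$, then $n=n(\delta,\beta)$ satisfies
$$\Big|\frac n2\log\frac1{1-\delta^2}-\log\frac1\beta-M\log2\Big|\le\epsilon M+6\log n.$$

**Proof** The upper bound in a) is (1.2), for a partition into at most $M(\delta/3)$ cells contained in balls of radius $\delta/3$. Two coins with biases $(1\pm\delta)/2$ give $\mathcal E(n,\delta)\ge\frac14(1-\delta^2)^n$ by (1.6). Hence $n(\delta,\beta)\ge\log(1/\beta)/(4\delta^2)$. Together with Theorem 3, this proves a).

In b), the same inequality gives $n\ge t_0M/\delta^2$. Apply the lower bound in (1.3) at $n$ and the upper bound at $n-1$. □

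Assumption A-1) of Zeitouni and Kulkarni (1993) provides, for a hypothesis $A$ and a prior $G$, sets $B_m$ and $C_m$ with $d(B_m,C_m^c)=\delta_m>0$. Each $\mu\in A$ lies in $B_m$ for all large $m$, and $G$-almost every $\mu\notin A$ lies in $C_m^c$ for all large $m$. By the Borel–Cantelli lemma, any tests of $B_m$ against $C_m^c$ with errors $O(m^{-2})$ form a successful rule in their sense.

On $[0,1]^D$ their block length (2.14) is of order $\delta_m^{-2}\big(\delta_m^{-D}\log(1/\delta_m)+\log m\big)$. For small $\delta_m$, Corollary 2 shows that the shortest block length which guarantees error $m^{-2}$ for all such pairs is of order
$$\delta_m^{-2}\big(\delta_m^{-D}+\log m\big).$$

Almost sure success does not itself require uniform error bounds, so a rule of another kind might still reach its final decision sooner. The last theorem shows that in the worst case this is impossible. Let $T$ be the last time at which a rule gives a wrong answer to the question whether the true measure is in $A$. The gluing of scales in part b) is a standard way to obtain lower bounds for a single problem (cf. Antos and Lugosi (1998)).

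**Theorem 4** Let $\Sigma=[0,1]^D$ with the Euclidean metric.

a) Let $A\subset\mathcal M_1(\Sigma)$ be nonempty and closed, and let $K>2c_D\log2$. There is a rule for which $T<\infty$ a.s. under every measure, and
$$\sup_{d(\nu,A)\ge\delta}P_\nu\big(T>K\delta^{-D-2}\big)\to0\qquad(\delta\to0).$$

b) Let $g(\delta)=o(\delta^{-D-2})$ be a positive function. There are a closed set $A$ and a sequence $\delta_j\to0$ with the following property. For every rule such that $T<\infty$ a.s. under each $\mu\in A$,
$$\sup_{d(\nu,A)\ge\delta_j}P_\nu\big(T>g(\delta_j)\big)\to1\qquad(j\to\infty).$$

**Proof**

a) Put $r_n=(K/n)^{1/(D+2)}$. At each large time $n$, apply the rule of Section 2 to $A$ and $\{\nu:d(\nu,A)\ge r_n\}$, with $\kappa=r_n/\log(1/r_n)$. If the second set is empty, decide $A$. By Theorem 1 and (1.4), the error probability on these two sets is at most
$$3\sqrt n\,\exp\big\{(c_D\log2-K/2+o(1))\,r_n^{-D}\big\},$$
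which is summable in $n$. A measure at distance at least $\delta$ from $A$ belongs to the second set for all $n\ge K\delta^{-D-2}$. Since $A$ is closed, every measure outside $A$ is at a positive distance from it. Both assertions follow.

b) The cube $\Sigma_j=[2\cdot4^{-j},3\cdot4^{-j}]^D$, $j\ge1$, is at distance at least $4^{-j}$ from all the other $\Sigma_i$. Choose $\delta_j\le8^{-j}/10$ so small that $n_j=\max\{j,\lfloor g(\delta_j)\rfloor+1\}$ satisfies
$$175\cdot2^j\delta_j\sqrt{n_j\,(8^j\delta_j)^D}\le1/j.\tag{4.1}$$
This is possible by the assumption on $g$. The packing number of $\Sigma_j$ at scale $2^j\delta_j$ is at least $(8^j\delta_j)^{-D}$. Let $B^{(j)},C^{(j)}$ be the classes which Theorem 3 provides on $\Sigma_j$ at this scale, and set
$$A=\Big\{\sum_{i\ge1}2^{-i}\lambda_i:\ \lambda_i\in B^{(i)}\text{ for all }i\Big\}.$$
This is a continuous image of a product of finite sets, so it is closed. Define $A_j$ in the same way, except that $\lambda_j\in C^{(j)}$. The argument for (1.5), applied inside $\Sigma_j$, gives $d(A,A_j)\ge\delta_j$.

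Choose the $\lambda_i$ independently and uniformly. Let $P$ and $P_j$ be the resulting laws of the observation sequence for $A$ and for $A_j$. Condition on the $\lambda_i$ with $i\ne j$, and on which of the first $n_j$ observations fall in $\Sigma_j$. Then (3.8) and (4.1) show that the laws of the first $n_j$ observations under $P$ and $P_j$ are within $1/j$ in total variation.

By the hypothesis on the rule and bounded convergence, the $P$-probability of deciding $A$ at time $n_j$ tends to one. The same is therefore true under $P_j$, and hence under suitable $\nu_j\in A_j$. Under $\nu_j$ this decision is a mistake, made at a time later than $g(\delta_j)$. □

## Appendix

Here we prove the assertion on regular scales made before Corollary 1. A set $\mathcal D$ has *logarithmic density one* if $\{s\in[0,S]:e^{-s}\notin\mathcal D\}$ has Lebesgue measure $o(S)$ as $S\to\infty$.

**Lemma** Suppose that $M(\delta)\le\delta^{-b}$ for some $b<\infty$ and all small $\delta$. Then there is a regular set of logarithmic density one.

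**Proof** The function $f(s)=\log M(e^{-s})$ is nonnegative and nondecreasing, and $f(s)\le bs$ for large $s$. For large $S$ and $0<h\le S$,
$$\int_S^{2S}\big(f(s+h)-f(s)\big)\,ds\le\int_{2S}^{2S+h}f(s)\,ds\le3bSh.$$
For each large $S=2^j$, keep those $s\in[S,2S)$ for which
$$f(s+4/S)-f(s)\le S^{-1/2}\qquad\text{and}\qquad f(s+\log(2S))-f(s)\le S/4.$$
By Markov's inequality, the discarded part of $[S,2S)$ has measure at most $12b\big(\sqrt S+\log(2S)\big)$. So the numbers $\delta=e^{-s}$ with $s$ kept form a set of logarithmic density one.

For such $\delta$ we have $\kappa=e^{-s}/s\ge e^{-s-\log(2S)}$ and $\delta-3\kappa\ge e^{-s-4/S}$. The first ratio in (3.6) therefore lies between $1$ and $\exp(S^{-1/2})$, and the second is at most $\sqrt s\,e^{-s/4}$. □
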